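# THE LINEAR RADIUS OF METRIC REGULARITY, SEPARABLE REDUCTION AND REFLEXIVITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fabian, Ioffe and Revalski proved that the rate of metric regularity of a closed-graph mapping $F:X\rightrightarrows Y$ between Banach spaces can be computed, at all points at once, on a rich family of separable subspaces. We study the same question for the radius of regularity with respect to bounded linear perturbations. At a prescribed point, this radius is separably reducible for all closed-graph mappings from Banach spaces into $Y$ if and only if $Y$ is reflexive. For every nonreflexive $Y$ there is a Lipschitz mapping $\ell_1(\Gamma)\to Y$ with infinite radius at the origin whose sufficiently large separable restrictions all have radius at most one there. Infinite radius at a prescribed point is reducible by rich families for all closed-graph mappings $X\rightrightarrows c_0$ if and only if the dual ball of $X$ is weak\* angelic. On every nonseparable Hilbert space, reduction at all points at once fails for some real Lipschitz function.

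*2020 Mathematics Subject Classification.* 46B26, 46B10, 49J53, 47H04.

*Key words and phrases.* Metric regularity, radius of regularity, separable reduction, rich family, reflexive space.

## 1. Introduction

This note connects three subjects:

- separable reduction of metric regularity;
- the radius of regularity;
- extension of linear operators.

We begin with a few words about each.

(a) Ioffe [12] showed that metric regularity of a closed-graph mapping $F:X\rightrightarrows Y$ between Banach spaces near a given point can be tested on the restrictions $F_{LM}$ of $F$ to separable subspaces $L\times M$. Fabian, Ioffe and Revalski [7, Theorem 9] found a rich family of such subspaces on which $F$ and $F_{LM}$ have equal rates of regularity at every point of the graph of $F_{LM}$. Their theorem holds even for metric spaces, with $X$ complete. In [8] they developed a general scheme that also covers Lipschitz moduli and slopes.

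(b) Regularity can also be measured by the size of the perturbations needed to destroy it. The radius $\operatorname{rad}F$ of Dontchev, Lewis and Rockafellar [5] is the infimum of the norms of linear operators $A$ for which $F+A$ is not regular near the reference point. It is never smaller than the rate of surjection $\operatorname{sur}F$, and the two agree in finite dimensions [5]. In infinite dimensions the inequality can be strict [13, Theorem 5.61]. Linearity matters here. If all Lipschitz perturbations are admitted, the radius in Asplund spaces equals $\operatorname{sur}F$ [9], and so it is reducible by [7].

(c) A countable intersection of rich families is rich. Hence the theorem of [7] applies simultaneously to countably many mappings $F+A$ chosen in advance. But the radius of $F_{LM}$ involves all operators from $L$ into $M$. Such an operator may have no extension to $X$, and its extensions, if there are any, may leave $F$ regular.

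Our main result (Theorem 9) identifies the range spaces for which this difficulty can always be overcome. *The radius at a prescribed point is separably reducible for all closed-graph mappings from Banach spaces into $Y$ if and only if $Y$ is reflexive.*

When $Y$ is not reflexive, the loss can be as large as [7] permits. That paper gives $\operatorname{rad}F_{LM}\ge\operatorname{sur}F$ on a rich family. For each $\lambda>1$ we construct a single-valued Lipschitz mapping into $Y$ such that, at the origin,
$$\operatorname{rad}F=\infty,\qquad \operatorname{rad}F_{LM}\le 1\le\lambda\operatorname{sur}F$$
for all sufficiently large separable $L\times M$. Thus regularity of $F+A$ for every $A$ cannot in general be verified on separable subspaces, although regularity for each single $A$ can.

Two further results describe other limits of the reduction. Infinite radius at a prescribed point is reducible by rich families for all closed-graph mappings $X\rightrightarrows c_0$ exactly when the dual ball of $X$ is weak\* angelic (Theorem 10). Reduction at all points at once, which is a main feature of [7], fails for the radius even for real Lipschitz functions on a nonseparable Hilbert space (Theorem 11).

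Throughout, $X$ and $Y$ are real Banach spaces, and $X\times Y$ carries the sum norm. Subspaces are closed and linear, and operators are bounded and linear. We write $B_Y$ and $S_Y$ for the closed unit ball and the unit sphere, and $\operatorname{dens}Y$ for the density character. The infimum of the empty set is $\infty$.

## 2. The radius of regularity

Let $F:X\rightrightarrows Y$ have closed graph $G$, and let $\bar w=(\bar x,\bar y)\in G$. The mapping $F$ is *(metrically) regular* near $\bar w$ if, for some $K>0$,
$$d(x,F^{-1}(y))\le K\,d(y,F(x))$$
for all $(x,y)$ in a neighborhood of $\bar w$. The infimum of such $K$ is $\operatorname{reg}F(\bar w)$, and its reciprocal is $\operatorname{sur}F(\bar w)$.

We say that an operator $A:X\to Y$ *destabilizes* $F$ at $\bar w$ if $F+A$ is not regular near $(\bar x,\bar y+A\bar x)$. The *radius of regularity* is
$$\operatorname{rad}F(\bar w)=\inf\{\|A\|:\ A\text{ destabilizes }F\text{ at }\bar w\}.$$
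For single-valued $F$ we write $\bar x$ in place of $\bar w$. Milyutin's perturbation theorem (see [5, 13]) states that
$$\operatorname{sur}(F+A)(\bar x,\bar y+A\bar x)\ge\operatorname{sur}F(\bar w)-\|A\|.\tag{1}$$
In particular, $\operatorname{rad}F\ge\operatorname{sur}F$.

Following [7], we work with the $1$-Lipschitz function
$$\omega(w)=d(w,G),\qquad w\in X\times Y.$$
We use Ekeland's principle in the following form. Let $g$ be continuous and bounded below on a complete metric space. For each $x$ and $\varepsilon>0$ there is an $\hat x$ such that $\varepsilon d(\hat x,x)\le g(x)-\inf g$ and $g\ge g(\hat x)-\varepsilon d(\cdot,\hat x)$.

The next two propositions are versions of the standard slope criterion and of the penalization argument of fuzzy calculus (cf. [13]). We prove them in the form that we need.

**Proposition 1.** *An operator $A$ destabilizes $F$ at $\bar w$ if and only if for every $\varepsilon>0$ there is a $w\notin G$ with $\|w-\bar w\|<\varepsilon$ such that*
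$$\omega(w+(h,-Ah))\ge\omega(w)-\varepsilon\|h\|\quad\text{for all sufficiently small }h\in X.\tag{2}$$

*Proof.* Suppose that for some $\varepsilon$ there is no such $w$. Given $(x,y)$, apply Ekeland's principle at $x$ to $g(u)=\omega(u,y-Au)$. The point $w=(\hat x,y-A\hat x)$ satisfies (2). If $(x,y)$ is close enough to $(\bar x,\bar y+A\bar x)$, then $g(x)$ is small and $\|w-\bar w\|<\varepsilon$. Hence $w\in G$, and
$$\varepsilon\,d(x,(F+A)^{-1}(y))\le\varepsilon\|\hat x-x\|\le g(x)\le d(y,(F+A)(x)).$$
So $F+A$ is regular.

Conversely, let $F+A$ be regular with constant $K$. Let $w=(x,y)\notin G$ be close to $\bar w$, and let $0<t<1/2$. Choose $(u,v)\in G$ with $\rho:=\|w-(u,v)\|\le(1+t^2)\omega(w)$, and put
$$y_t=v+Au+t\big(y-v+A(x-u)\big).$$
By regularity there is a $u'$ with $(u',y_t-Au')\in G$ and $\|u'-u\|\le2K(1+\|A\|)t\rho$. For $h=u'-u-t(x-u)$ we have
$$w+(h,-Ah)-(u',y_t-Au')=(1-t)\big(w-(u,v)\big).$$
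Consequently,
$$\omega(w+(h,-Ah))\le(1-t/2)\,\omega(w),\qquad\|h\|\le2Ct\,\omega(w),$$
where $C=1+2K(1+\|A\|)$. Since $t$ can be arbitrarily small, (2) fails when $\varepsilon<1/(4C)$. ∎

Recall that a Banach space with separable dual has an equivalent norm whose square is Fréchet differentiable everywhere [4, Chapter II].

**Proposition 2.** *Let $Z$ be a Banach space with separable dual, and let $Q:X\to Z$ and $J:Z\to Y$ be operators. Suppose that $JQ$ destabilizes $F$ at $\bar w$. Then for every $\varepsilon>0$ there are $w\notin G$ with $\|w-\bar w\|<\varepsilon$, $z^*\in Z^*$ and $\delta>0$ such that*
$$\omega(w+(h,-Jz))\ge\omega(w)+\langle z^*,Qh-z\rangle-\varepsilon(\|h\|+\|z\|)$$
*for all $h\in X$ and $z\in Z$ of norm less than $\delta$.*

*Proof.* As $\varepsilon$ is arbitrary, we may renorm $Z$ so that $\|\cdot\|^2$ is Fréchet differentiable. Let $w_0$ be given by Proposition 1 for $\varepsilon/4$, and put $\varphi(h,z)=\omega(w_0+(h,-Jz))$. Choose $r>0$ so small that on the set $D=\{(h,z):\|h\|+\|z\|\le r\}$:

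- $\varphi(h,Qh)\ge\varphi(0,0)-\varepsilon\|h\|/4$;
- the points $w_0+(h,-Jz)$ lie outside $G$ and at distance less than $\varepsilon$ from $\bar w$.

Put $\psi(h,z)=\varphi(h,z)+n\|z-Qh\|^2$. Since $\varphi(h,z)\ge\varphi(h,Qh)-\|J\|\,\|z-Qh\|$, for large $n$ we have
$$\inf_D\psi\ge\psi(0,0)-\frac{\varepsilon r}4-\frac{\|J\|^2}{4n}\ge\psi(0,0)-\frac{\varepsilon r}2.$$
Ekeland's principle on $D$ gives a point $(h_0,z_0)$ of norm at most $r/2$ such that
$$\psi(h_0+h,z_0+z)\ge\psi(h_0,z_0)-\varepsilon(\|h\|+\|z\|)$$
for all small $(h,z)$. Let $w=w_0+(h_0,-Jz_0)$, and let $z^*$ be the derivative of $n\|\cdot\|^2$ at $z_0-Qh_0$. We obtain the required inequality with $2\varepsilon$ in place of $\varepsilon$, which is enough. ∎

## 3. Rich families

A *rectangle* is a product $L\times M$ of separable subspaces of $X$ and $Y$. We denote by $F_{LM}:L\rightrightarrows M$ the mapping with graph $G\cap(L\times M)$. Its radius is computed using operators from $L$ into $M$.

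A family of rectangles is *cofinal* if every rectangle lies in one of its members. It is *rich* if it is also *$\sigma$-closed*, that is, it contains the closure of the union of each increasing sequence of its members. Countable intersections of rich families are rich [2], [7, Proposition 4].

The following proposition adapts the compactness argument, going back to Lindenstrauss, that produces linear Hahn–Banach extension operators [11, 19]. We need such an operator to preserve local lower estimates of $\omega$. For separable reduction of individual subgradients, see [6].

**Proposition 3.** *There is a rich family $\mathcal R_0$ whose members $L\times M$ have the following properties.*

(i) *$\omega(w)=d(w,G\cap(L\times M))$ for all $w\in L\times M$.*

(ii) *There is an operator $R:X\to L^{**}$, with $\|R\|\le1$ and $Rh=h$ for $h\in L$, such that for all $w\in L\times M$, $\ell\in L^*$, $c\in\mathbb R$ and $\varepsilon,\delta>0$ the inequality*
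$$\omega(w+(h,0))\ge c+\langle Rh,\ell\rangle-\varepsilon\|h\|\tag{3}$$
*holds for all $h\in X$ with $\|h\|<\delta$, provided it holds for all $h\in L$ with $\|h\|<\delta$.*

*Proof.* Let $\mathcal R_0$ consist of the rectangles that satisfy (i) and the following condition. For all finite sets $P\subset L\times M$ and $E\subset X$ and all $n\in\mathbb N$, there is a map $\sigma:E\to L$ such that
$$\begin{aligned}\omega(x+\sigma e,y)&\le\omega(x+e,y)+1/n&&(e\in E),\\ \Big\|x+\sum_{e\in E}q_e\,\sigma e\Big\|&\le\Big\|x+\sum_{e\in E}q_e\,e\Big\|+1/n&&(q\in[-n,n]^E)\end{aligned}\tag{4}$$
for all $(x,y)\in P$.

Both sides of each inequality in (4) are $1$-Lipschitz in $(x,y)$. Replacing $n$ by $3n$, we see that it suffices to check the condition for $P$ in a dense subset of $L\times M$. It also suffices to check (i) on a dense subset. Hence $\mathcal R_0$ is $\sigma$-closed.

To prove cofinality, fix a finite $P\subset X\times Y$ and $m,n\in\mathbb N$. Assign to $(e_1,\dots,e_m)\in X^m$ the numbers $\omega(x+e_i,y)$ and the functions $q\mapsto\|x+\sum q_ie_i\|$ in $C([-n,n]^m)$, for all $(x,y)\in P$. This assignment takes values in a separable metric space. So there is a countable set $D(P,m,n)\subset X^m$ whose image is dense in the image of $X^m$.

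Start with countable dense subsets of the two factors of a given rectangle. In countably many steps, enlarge them to countable $\mathbb Q$-linear sets $C_X$ and $C_Y$ such that:

- $D(P,m,n)\subset C_X^m$ for all finite $P\subset C_X\times C_Y$ and all $m,n$;
- $\omega(w)=d(w,G\cap(C_X\times C_Y))$ for all $w\in C_X\times C_Y$.

The closure of $C_X\times C_Y$ belongs to $\mathcal R_0$. Thus $\mathcal R_0$ is rich.

It remains to prove (ii). Order the triples $\alpha=(P,E,n)$ coordinatewise, and choose $\sigma_\alpha$ as in (4). For $h,h'\in X$ and $a,b\in\mathbb R$, the second inequality in (4) with $x=0$ gives
$$\limsup_\alpha\|\sigma_\alpha h\|\le\|h\|,\qquad\|\sigma_\alpha(ah+bh')-a\sigma_\alpha h-b\sigma_\alpha h'\|\to0.$$
For $h\in L$, taking $x=-h$ gives $\sigma_\alpha h\to h$.

Fix an ultrafilter containing all tails of the index set, and let $Rh$ be the weak\* limit of $\sigma_\alpha h$ in $L^{**}$ along it. Then $R$ is linear, $\|R\|\le1$, and $R$ is the identity on $L$.

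Finally, suppose that (3) holds on the open $\delta$-ball of $L$, and let $h\in X$ with $\|h\|<\delta$. Eventually (3) holds at $\sigma_\alpha h$. By (4),
$$\limsup_\alpha\omega(w+(\sigma_\alpha h,0))\le\omega(w+(h,0)).$$
Passing to the limit gives (3) at $h$. ∎

**Corollary 4.** *Let $L\times M\in\mathcal R_0$ and $\bar w\in G\cap(L\times M)$. Let $Z$ have separable dual, and let $Q:L\to Z$ and $J:Z\to M$ be operators such that $JQ$ destabilizes $F_{LM}$ at $\bar w$. Then for every $\varepsilon>0$ there are $w\notin G$ with $\|w-\bar w\|<\varepsilon$ and $z^*\in Z^*$ such that*
$$\omega(w+(h,-Jz))\ge\omega(w)+\langle Rh,Q^*z^*\rangle-\langle z^*,z\rangle-\varepsilon(\|h\|+\|z\|)\tag{5}$$
*for all sufficiently small $(h,z)\in X\times Z$.*

*Proof.* By (i), Proposition 2 applied to $F_{LM}$ gives $w\in L\times M$, $z^*$ and $\delta$ such that (5) holds for $h\in L$ and $z\in Z$ of norm less than $\delta$. For each such $z$, apply (ii) at the point $w+(0,-Jz)$, with $\ell=Q^*z^*$ and $c=\omega(w)-\langle z^*,z\rangle-\varepsilon\|z\|$. ∎

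**Theorem 5.** *Let $X$ and $Y$ be Banach spaces, and let $F:X\rightrightarrows Y$ have nonempty closed graph.*

(a) *If $L\times M\in\mathcal R_0$, then every weakly compact operator $A:L\to M$ has a weakly compact extension $\tilde A:X\to Y$ of the same norm that destabilizes $F$ at every point at which $A$ destabilizes $F_{LM}$.*

(b) *If $X$ or $Y$ is reflexive, then for every $\bar w\in G$ there is a rich family of rectangles containing $\bar w$ on which $\operatorname{rad}F_{LM}(\bar w)=\operatorname{rad}F(\bar w)$.*

*Proof.* (a) Every weakly compact operator factors through a reflexive space [3]. So $A=JQ$ with $Q:L\to Z$, $J:Z\to M$ and $Z$ reflexive. Replacing $Z$ by the closure of $Q(L)$, we may assume that $Z$, and hence $Z^*$, is separable. Put
$$\tilde A=JQ^{**}R=A^{**}R.$$
This is a weakly compact extension of $A$, and $\|\tilde A\|=\|A\|$. If $A$ destabilizes $F_{LM}$ at $\bar w$, take $z=Q^{**}Rh$ in (5). The two linear terms cancel, and
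$$\omega(w+(h,-\tilde Ah))\ge\omega(w)-\varepsilon(1+\|Q\|)\|h\|$$
for all small $h\in X$. By Proposition 1, $\tilde A$ destabilizes $F$ at $\bar w$.

(b) Now every operator from $L$ into $M$ is weakly compact. By (a), $\operatorname{rad}F(\bar w)\le\operatorname{rad}F_{LM}(\bar w)$ whenever $\bar w\in L\times M\in\mathcal R_0$. This settles the case $\operatorname{rad}F(\bar w)=\infty$.

Otherwise, choose destabilizing operators $A_n$ with $\|A_n\|\to\operatorname{rad}F(\bar w)$. For each $n$ there are points $(x_{nk},y_{nk})$, tending to $(\bar x,\bar y+A_n\bar x)$ as $k\to\infty$, and $v_{nk}\in(F+A_n)(x_{nk})$ such that
$$d\big(x_{nk},(F+A_n)^{-1}(y_{nk})\big)>k\|y_{nk}-v_{nk}\|.$$
Consider the rectangles that contain $\bar w$ and all the points $(x_{nk},y_{nk})$ and $(x_{nk},v_{nk})$, and that satisfy $A_n(L)\subset M$ for all $n$. They form a rich family. On each of them the same inequalities show that $A_n|_L$ destabilizes $F_{LM}$ at $\bar w$, so $\operatorname{rad}F_{LM}(\bar w)\le\operatorname{rad}F(\bar w)$. Intersect this family with $\mathcal R_0$. ∎

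## 4. Main result

We first prepare the examples for nonreflexive $Y$. For $a\in\mathbb R$ and $r\ge0$, write
$$[a]_r=\max\{-r,\min\{a,r\}\}.$$
This truncation is $1$-Lipschitz in each of $a$ and $r$, and it vanishes when $r=0$.

Regularity will be checked by the usual Graves iteration. Let $\Psi$ be a continuous mapping between Banach spaces. Suppose that for all $x$, $v$ and $\tau>0$ there is an $h$ with
$$\|h\|\le K\|v\|,\qquad\|\Psi(x+h)-\Psi(x)-v\|<\tau.\tag{6}$$
Then $d(x,\Psi^{-1}(y))\le K\|y-\Psi(x)\|$ for all $x$ and $y$. To see this, apply (6) repeatedly to the current residual, with errors $\tau_n$ whose sum is arbitrarily small.

Given an infinite-dimensional $Y$, let $I$ be a set of cardinality $(\operatorname{dens}Y)^+$. Put $U=\ell_1(S_Y\times I)$, with unit vectors $e_{y,i}$, and define
$$\Phi:U\to Y,\qquad\Phi(u)=\sum_{(y,i)}|u(y,i)|\,y.$$
This mapping is $1$-Lipschitz, and $\Phi(0)=0$. The geometry of $\ell_1$ was used to construct nonlinear open mappings in [16]. Here the absolute values allow us to move $\Phi$ in directions on which a given operator almost vanishes.

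**Lemma 6.** *For every operator $A:U\to Y$, all $u\in U$ and $v\in Y$, and every $\tau>0$ there is an $h\in U$ with*
$$\|h\|=\|v\|,\qquad\Phi(u+h)=\Phi(u)+v,\qquad\|Ah\|<\tau.$$

*Proof.* Write $v=sy$ with $s\ge0$ and $y\in S_Y$. More than $\operatorname{dens}Y$ indices $i$ satisfy $u(y,i)=0$. Among them there are $i\ne j$ for which $\|Ae_{y,i}-Ae_{y,j}\|$ is as small as we wish. Take $h=\frac s2(e_{y,i}-e_{y,j})$. ∎

The following alternative is known. We recall how it follows from [10] and [18].

**Lemma 7.** *If $Y$ is not reflexive, then either $Y$ contains an isomorphic copy of $\ell_1$, or $Y^*$ contains a weak\* null sequence that is not weakly null.*

*Proof.* Suppose that the second possibility fails. Then every weakly Cauchy sequence in $Y^*$ converges weakly. Since $Y^*$ is not reflexive, it contains a bounded sequence with no weakly Cauchy subsequence. By Rosenthal's theorem [18], $Y^*$ contains a copy of $\ell_1$. By Schur's theorem, no normalized sequence in this copy is weakly null, so none is weak\* null.

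Hagler and Johnson [10] proved that $Y$ contains $\ell_1$ whenever $Y^*$ has an infinite-dimensional subspace containing no normalized weak\* null sequence. This gives the first possibility. ∎

In the second case we use a weak\* null version of James's triangular systems [15].

**Lemma 8.** *Suppose that $Y^*$ contains a weak\* null sequence that is not weakly null, and let $0<\theta<1$. Then there are a weak\* null sequence $(y_k^*)$ in $B_{Y^*}$ and a sequence $(y_j)$ in $B_Y$ such that*
$$\langle y_k^*,y_j\rangle=\theta\quad(k\le j),\qquad|\langle y_k^*,y_j\rangle|\le1/k\quad(j<k).\tag{7}$$

*Proof.* There is a weak\* null sequence $(v_n^*)$ on which some element of $Y^{**}$ is at least $1$. Let $V_n=\operatorname{conv}\{v_i^*:i\ge n\}$. The numbers $d_n=d(0,V_n)$ increase to some $d\in(0,\infty)$. Choose $m$ and $d'>d$ with $d_m>\theta d'$. By separation, there is a $y^{**}$ of norm one with $y^{**}\ge d_m$ on $V_m$.

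For $n\ge m$ choose $c_n\in V_n$ with $\|c_n\|<d'$, and put
$$u_n^*=\frac{d_m}{d'}\,\frac{c_n}{\langle y^{**},c_n\rangle}.$$
This is a weak\* null sequence in $B_{Y^*}$. The functional $(\theta d'/d_m)y^{**}$ has norm less than $1$ and takes the value $\theta$ at every $u_n^*$. By Helly's lemma, any finitely many of the $u_n^*$ take the value $\theta$ at a common point of $B_Y$.

Now proceed by induction. Choose $y_k^*=u_{n_k}^*$, with $n_k$ increasing and so large that the second condition in (7) holds. Then choose $y_k\in B_Y$ at which $y_1^*,\dots,y_k^*$ all equal $\theta$. ∎

**Theorem 9.** *For a Banach space $Y$ the following are equivalent.*

(a) *$Y$ is reflexive.*

(b) *For every Banach space $X$, every $F:X\rightrightarrows Y$ with closed graph, and every $\bar w\in\operatorname{Graph}F$, there is a rich family of rectangles containing $\bar w$ on which $\operatorname{rad}F_{LM}(\bar w)=\operatorname{rad}F(\bar w)$.*

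(c) *The same holds for single-valued Lipschitz mappings $F$, with "cofinal" in place of "rich".*

*Moreover, if $Y$ is not reflexive and $\lambda>1$, then there are a set $\Gamma$, a Lipschitz mapping $F:\ell_1(\Gamma)\to Y$ with $F(0)=0$, and a rectangle $L_0\times M_0$ such that*
$$\operatorname{sur}F(0)\ge1/\lambda,\qquad\operatorname{rad}F(0)=\infty,\qquad\operatorname{rad}F_{LM}(0)\le1$$
*for every rectangle $L\times M\supset L_0\times M_0$. For separable $Y$, one can take $\Gamma$ of cardinality continuum.*

*Proof.* Theorem 5 gives (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) is trivial. The last assertion implies (c)$\Rightarrow$(a). We prove it in the two cases of Lemma 7.

**Case 1: $Y$ has a subspace $M_0$ isomorphic to $\ell_1$.** Take $F=\Phi$ and $L_0=\{0\}$. By Lemma 6, $\Phi+A$ satisfies (6) with $K=1$ for every operator $A$. Thus $\operatorname{sur}F(0)\ge1$ and $\operatorname{rad}F(0)=\infty$.

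Let $L\times M$ be a rectangle with $M\supset M_0$, and let $0<\theta<1$. By James's distortion theorem [14], there are unit vectors $y_0,y_1,\dots$ in $M_0$ with
$$\Big\|\sum a_ny_n\Big\|\ge\theta\sum|a_n|\qquad\text{for all }(a_n)\in\ell_1.$$
All elements of $L$ are supported on one countable set $\{\gamma_1,\gamma_2,\dots\}$. Define $A:L\to M$ by $Au=\theta^{-1}\sum_{n\ge1}u(\gamma_n)y_n$. For $s>0$ and $u\in L$,
$$\|sy_0-Au\|\ge\theta s+\|u\|>\|\Phi(u)\|.$$
So the range of $F_{LM}+A$ contains none of the points $sy_0$, and $A$ destabilizes $F_{LM}$ at $0$. Since $\|A\|\le1/\theta$ and $\theta$ is arbitrary, $\operatorname{rad}F_{LM}(0)\le1$.

**Case 2: $Y^*$ contains a weak\* null sequence that is not weakly null.** Choose $\theta\in(0,1)$ and $N\ge1$ with $\theta^{-2}+1/N\le\lambda$. Take $y_k^*$ and $y_j$ from Lemma 8.

Let $\Delta=\{0,1\}^{\mathbb N}$, with the usual product probability $\mu$. Let $\mathcal C$ be the countable family of clopen sets $C\subset\Delta$ with $\mu(C)\ge1/2$. We regard the indicator $1_C$ as a functional on $\ell_1(\Delta)$.

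Choose pairwise disjoint nonempty open intervals
$$T_{kC}\subset\Big(\frac1{k+1},\frac1k\Big),\qquad k\in\mathbb N,\ C\in\mathcal C,$$
and put $\rho_{kC}(t)=d(t,\mathbb R\setminus T_{kC})$. On the space $X=\mathbb R\oplus_1\ell_1(\Delta)\oplus_1U$, which has the form $\ell_1(\Gamma)$, define
$$F(t,z,u)=N\Phi(u)+\sum_{k,C}\Big[\langle1_C,z\rangle-\frac N\theta\langle y_k^*,\Phi(u)\rangle\Big]_{\rho_{kC}(t)}\,y_k.\tag{8}$$
For each $t$, at most one $\rho_{kC}(t)$ is nonzero. The sum is therefore Lipschitz in $(z,u)$, uniformly in $t$, and it is $1$-Lipschitz in $t$. Thus $F$ is Lipschitz, and $F(t,0,0)=0$ for all $t$.

*Step 1: no operator $A:X\to Y$ destabilizes $F$ at $0$.* Let $A_1$ be the restriction of $A$ to $\ell_1(\Delta)$. We claim that there is a $k_0$ such that
$$\|\theta1_C+A_1^*y_k^*\|>\theta^2\qquad(k\ge k_0,\ C\in\mathcal C).\tag{9}$$
Otherwise the inequality fails for some pairs $(k_n,C_n)$ with $k_n\to\infty$. Since $\mu(C_n)\ge1/2$, some $\gamma$ belongs to infinitely many $C_n$. For these $n$,
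$$|\theta+\langle y_{k_n}^*,A_1e_\gamma\rangle|\le\theta^2.$$
This is impossible, because $(y_k^*)$ is weak\* null.

Fix $t$ with $|t|<1/k_0$. We verify (6) for $\Psi(z,u)=(F+A)(t,z,u)$, with
$$K=\theta^{-2}+(1+\theta^{-2}\|A\|)/N.$$
If $t$ lies in none of the intervals, this follows from Lemma 6.

Suppose that $t\in T_{kC}$, so that $k\ge k_0$. Given $(z,u)$, $v$ and $\tau$, use (9) to choose $h_1\in\ell_1(\Delta)$ with
$$\|h_1\|\le\theta^{-2}\|v\|,\qquad\theta\langle1_C,h_1\rangle=\langle y_k^*,v-Ah_1\rangle.$$
By Lemma 6 there is an $h_2\in U$ with
$$N\|h_2\|=\|v-Ah_1\|,\qquad N\Phi(u+h_2)=N\Phi(u)+v-Ah_1,\qquad\|Ah_2\|<\tau.$$
The expression in the $(k,C)$-th bracket of (8) has the same value at $(z+h_1,u+h_2)$ as at $(z,u)$. Hence
$$\Psi(z+h_1,u+h_2)-\Psi(z,u)=v+Ah_2,$$
which proves (6).

As $K$ does not depend on $t$, we obtain $\operatorname{reg}(F+A)(0)\le K$. Thus $\operatorname{rad}F(0)=\infty$. Taking $A=0$ gives $\operatorname{sur}F(0)\ge1/\lambda$.

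*Step 2: the separable restrictions.* Let $L_0=\mathbb R\times\{0\}\times\{0\}$, and let $M_0$ be the closed span of the $y_j$. Consider a rectangle $L\times M\supset L_0\times M_0$. The $z$-components of all elements of $L$ are supported on one countable set $\{\gamma_1,\gamma_2,\dots\}$.

Choose clopen sets $O_i\ni\gamma_i$ with $\mu(O_i)\le2^{-i-1}$, and put $C_k=\Delta\setminus\bigcup_{i<k}O_i$. These sets belong to $\mathcal C$ and decrease. For each $i$ there is a largest index $j(i)$ with $\gamma_i\in C_{j(i)}$. Define $A:L\to M$ by
$$A(t,z,u)=-\sum_iz(\gamma_i)\,y_{j(i)}.$$
Then $\|A\|\le1$. Since $\gamma_i\in C_k$ exactly when $k\le j(i)$, (7) gives
$$|\theta\langle1_{C_k},z\rangle+\langle y_k^*,Ax\rangle|\le\|z\|/k\qquad\text{for }x=(t,z,u)\in L.\tag{10}$$

Take $t_k\in T_{kC_k}$ and $x_k=(t_k,0,0)$. Then $x_k\to0$ and $(F+A)(x_k)=0$. Near $x_k$ the truncation in the $(k,C_k)$-th term of (8) is inactive, so $\langle y_k^*,F(x)\rangle=\theta\langle1_{C_k},z\rangle$ there. By (10),
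$$|\langle y_k^*,(F+A)(x)\rangle|\le\|x-x_k\|/k$$
for all $x\in L$ near $x_k$. Therefore, for all sufficiently small $s>0$,
$$d\big(x_k,(F_{LM}+A)^{-1}(sy_k)\big)\ge k\theta s,\qquad d\big(sy_k,(F_{LM}+A)(x_k)\big)\le s.$$
Since $k$ is arbitrary, $A$ destabilizes $F_{LM}$ at $0$, and $\operatorname{rad}F_{LM}(0)\le1$.

In both cases $\Gamma$ has cardinality continuum when $Y$ is separable. ∎

## 5. Mappings into $c_0$

For a fixed nonreflexive range space, reducibility depends on the domain. We describe this dependence for $Y=c_0$ and the property of having infinite radius.

The ball $B_{X^*}$ is *weak\* angelic* if every point in the weak\* closure of a bounded set $D\subset X^*$ is the weak\* limit of a sequence from $D$. The ball is then weak\* sequentially compact. Weakly compactly generated spaces have this property, while $\ell_\infty$ and the Asplund space $C[0,\omega_1]$ do not. Borwein and Fitzpatrick [1] used sequential properties of the dual ball in a similar way to compare topological and sequential limits of subgradients.

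**Theorem 10.** *For a Banach space $X$ the following are equivalent.*

(a) *$B_{X^*}$ is weak\* angelic.*

(b) *Whenever $F:X\rightrightarrows c_0$ has closed graph, $\bar w\in\operatorname{Graph}F$ and $\operatorname{rad}F(\bar w)=\infty$, there is a rich family of rectangles containing $\bar w$ on which $\operatorname{rad}F_{LM}(\bar w)=\infty$.*

*Proof.* (b)$\Rightarrow$(a). Suppose that (a) fails. Then $X$ is nonseparable, and there is a bounded set $D\subset X^*$ that has $0$ in its weak\* closure but contains no weak\* null sequence. Passing to a weak\* dense subset, we may assume that $\operatorname{card}D\le\operatorname{dens}X$.

By Riesz's lemma, every ball of $X$ contains $\operatorname{dens}X$ pairwise disjoint open balls. Choose pairwise disjoint open balls
$$U_{n\xi}\subset\{x:\ 1/(n+1)<\|x\|<1/n\},\qquad n\in\mathbb N,\ \xi\in D,$$
with centers $p_{n\xi}$. Put
$$F(x)=\{y\in c_0:\ y(n)\le\langle\xi,x-p_{n\xi}\rangle\}\quad\text{for }x\in U_{n\xi},$$
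and $F(x)=c_0$ for all other $x$. The complement of the graph is open.

Let $A:X\to c_0$ be an operator, and let $e_n^*$ be the coordinate functionals. Since $(A^*e_n^*)$ is weak\* null, there are $c>0$ and $n_0$ such that $\|\xi+A^*e_n^*\|>c$ for all $n\ge n_0$ and $\xi\in D$.

Suppose that $\|x\|<1/n_0$ and $s=d(y,(F+A)(x))>0$. Then $x\in U_{n\xi}$ for some $\xi$ and some $n\ge n_0$. Choose $h$ with $\|h\|\le s/c$ and $\langle\xi+A^*e_n^*,h\rangle=s$. If $x+h\in U_{n\xi}$, then $y\in(F+A)(x+h)$. Otherwise the segment $[x,x+h]$ meets the boundary of $U_{n\xi}$, where $F$ has the value $c_0$. In either case $d(x,(F+A)^{-1}(y))\le s/c$. Hence $\operatorname{rad}F(0,0)=\infty$.

Now let $\mathcal R$ be any rich family. Inductively choose an increasing sequence $L_n\times c_0\in\mathcal R$, a dense sequence in each $L_n$, and $\xi_n\in D$ such that:

- $|\xi_n|<1/n$ on the first $n$ terms of the dense sequences of $L_1,\dots,L_n$;
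- $p_{n\xi_n}\in L_{n+1}$.

Let $L$ be the closure of $\bigcup L_n$. Then $L\times c_0\in\mathcal R$, and $Ax=-(\langle\xi_n,x\rangle)_n$ defines an operator from $L$ into $c_0$. On $U_{n\xi_n}\cap L$, the mapping $F_{Lc_0}+A$ has the constant value
$$\{y:\ y(n)\le-\langle\xi_n,p_{n\xi_n}\rangle\}.$$
The centers $p_{n\xi_n}$ tend to $0$, and so do the distances from $0$ to the boundaries of these half-spaces. Thus $A$ destabilizes $F_{Lc_0}$ at $(0,0)$, and (b) fails.

(a)$\Rightarrow$(b). We may assume that $X\neq\{0\}$. Let $\operatorname{rad}F(\bar w)=\infty$. Denote by $W_\varepsilon$ the set of pairs $(x^*,y^*)\in X^*\times\ell_1$ for which there is a $w\notin G$ with $\|w-\bar w\|<\varepsilon$ and
$$\omega(w+(h,v))\ge\omega(w)+\langle x^*,h\rangle+\langle y^*,v\rangle-\varepsilon(\|h\|+\|v\|)$$
for all small $(h,v)$. Such pairs satisfy
$$1-\varepsilon\le\max\{\|x^*\|,\|y^*\|\}\le1+\varepsilon.\tag{11}$$
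The upper bound holds because $\omega$ is $1$-Lipschitz. For the lower bound, take $(h,v)=t(g-w)$ with $g\in G$ and $\|g-w\|\le(1+t^2)\omega(w)$, and let $t\downarrow0$.

Call a sequence *admissible* if $(x_k^*,y_k^*)\in W_{\varepsilon_k}$ with $\varepsilon_k\to0$. By Proposition 1, an operator $A:X\to c_0$ with $\|x_k^*-A^*y_k^*\|\to0$ along an admissible sequence would destabilize $F$. So no such operator exists.

*Step 1. No admissible sequence converges weak\* to a pair $(x^*,y^*)$ in either of the following ways:*

(I) *$y^*\ne0$, and both components converge in norm;*

(II) *$\inf_k\|y_k^*-y^*\|>0$, and $y^*\ne0$ or $x^*=0$.*

If $y^*\neq0$, fix $v_0\in c_0$ with $\langle y^*,v_0\rangle=1$. In case (I), the operator $Ax=\langle x^*,x\rangle v_0$ gives a contradiction.

In case (II), put $b_k=y_k^*-y^*$. After passing to a subsequence, a gliding hump argument gives disjoint finite sets $N_k\subset\mathbb N$ with $\sum_{n\notin N_k}|b_k(n)|\to0$. It also gives a bounded sequence of vectors $v_k$, supported on $N_k$, with $\langle b_k,v_k\rangle=1$. The formula
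$$A_1x=\sum_{k\ge1}\langle x_k^*-x^*,x\rangle v_k$$
defines an operator into $c_0$, and $\|A_1^*b_k-(x_k^*-x^*)\|\to0$.

If $y^*=0$, put $A=A_1$. Otherwise put $Ax=A_1x+\langle x^*-A_1^*y^*,x\rangle v_0$. In both cases $A^*y^*=x^*$ and $\|A^*b_k-A_1^*b_k\|\to0$. Hence $\|x_k^*-A^*y_k^*\|\to0$, again a contradiction.

*Step 2. For each $m$ there is a $k$ such that $(0,0)$ is outside the weak\* closure of*
$$W_{k,m}=\{(x^*,y^*)\in W_{1/k}:\ \|y^*\|\ge1/m\}.$$

Suppose that this fails for some $m$. Fix $x_0$ and $x_0^*$ with $\langle x_0^*,x_0\rangle=1$. Let $D_k$ consist of the first components of those pairs in $W_{k,m}$ for which
$$|\langle x^*,x_0\rangle|<1/(2k),\qquad|y^*(n)|<1/k\quad(n\le k).$$
The origin is in the weak\* closure of each $D_k$, and therefore in that of the bounded set $\bigcup_k(x_0^*/k+D_k)$.

By (a), there is a weak\* null sequence $x_0^*/k_i+x_i^*$, $i\ge1$, with $x_i^*\in D_{k_i}$. Its $i$-th term exceeds $1/(2k_i)$ at $x_0$, so $k_i\to\infty$. The corresponding pairs $(x_i^*,y_i^*)$ form a weak\* null admissible sequence of type (II). This contradicts Step 1.

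*Step 3.* By Step 2, for each $m$ there are $k(m)$ and a finite set $P_m\subset X\times c_0$ such that every element of $W_{k(m),m}$ has absolute value at least $1$ at some point of $P_m$. Let $\mathcal R$ be the rich family of all $L\times c_0\in\mathcal R_0$ that contain $\bar w$ and every $P_m$.

Suppose that $L\times c_0\in\mathcal R$ and that $A:L\to c_0$ destabilizes $F_{Lc_0}$ at $\bar w$. Define an operator $T:\ell_1\to X^*$ by $\langle Ty^*,h\rangle=\langle Rh,A^*y^*\rangle$. Apply Corollary 4 with $Z=c_0$, $Q=A$ and $J$ the identity. It gives an admissible sequence $(Ty_k^*,y_k^*)$. By (11), $\|y_k^*\|\ge1/m$ for some $m$ and all large $k$. By (a), we may assume that the sequence converges weak\* to a pair $(x^*,y^*)$.

If $y^*=0$, then $\langle Ty_k^*,h\rangle=\langle y_k^*,Ah\rangle\to0$ for $h\in L$, contrary to the choice of $P_m$. Hence $y^*\ne0$. If $y_k^*\to y^*$ in norm, the sequence is of type (I). Otherwise it has a subsequence of type (II). Both are excluded by Step 1, so $\operatorname{rad}F_{Lc_0}(\bar w)=\infty$. ∎

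## 6. A remark concerning reduction at all points

The rich family in [7] serves all points of the restricted graph at once. When $X$ or $Y$ is reflexive, Theorem 5(a) gives the inequality $\operatorname{rad}F\le\operatorname{rad}F_{LM}$ in the same generality. Equality cannot be obtained in this form, even by a cofinal family.

**Theorem 11.** *On every nonseparable Hilbert space $H$ there are a Lipschitz function $f:H\to\mathbb R$, regular near every point, and a one-dimensional subspace $\Lambda$ with the following property. For every separable subspace $L\supset\Lambda$ there is an $x\in\Lambda$ such that $\operatorname{rad}(f|_L)(x)\ne\operatorname{rad}f(x)$.*

*Proof.* Let $S\subset\mathbb R$ be a set of cardinality $\aleph_1$ containing no Cantor set, for instance a subset of a Bernstein set. Every uncountable analytic set contains a Cantor set [17], so $S$ is not analytic.

Write $H=\mathbb R\oplus\ell_2(S)\oplus\mathbb R\oplus\ell_2(S)\oplus H_0$, and denote the first four components of $x$ by $(t,p,a,b)$. Put
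$$\rho_s(x)=\big(p(s)-\|p-p(s)e_s\|-|t-s|\big)^+,\qquad f(x)=a+\sum_{s\in S}\big[\tfrac12b(s)-a\big]_{\rho_s(x)}.$$
If $\rho_s(x)>0$, then $p(s)>|p(s')|$ for all $s'\ne s$. So at most one summand is nonzero at each point. The summands have a common Lipschitz constant, and hence $f$ is Lipschitz.

Let $\Lambda$ consist of the points $x_t=(t,0,0,0,0)$. We claim that
$$\{t:\ \operatorname{rad}f(x_t)<1\}=S.\tag{12}$$

Let $t\in S$ and $r>0$. Near $(t,re_t,0,0,0)$, the function $f$ equals $b(t)/2$. Hence the functional $x\mapsto-b(t)/2$, of norm $1/2$, destabilizes $f$ at $x_t$.

Now let $t\notin S$ and $\ell\in H^*$ with $\|\ell\|<1$. Put $c=(1-\|\ell\|)/2$. Let $g$ and $g_s$ be the unit vectors of the coordinates $a$ and $b(s)$. Only finitely many $s\in S$ satisfy $2|\ell(g_s)|>c$. Choose $\delta>0$ so that none of them is within $2\delta$ of $t$, and let $\|x-x_t\|<\delta$.

If $\rho_s(x)>0$, then $|s-t|<2\delta$. The function $\tau\mapsto(f+\ell)(x+\tau(g+2g_s))$ is then affine, with slope $1+\ell(g)+2\ell(g_s)\ge c$. If all $\rho_s(x)$ vanish, then $\tau\mapsto(f+\ell)(x+\tau g)$ is affine with slope at least $c$. Thus $f+\ell$ is regular near $x_t$ with constant $\sqrt5/c$, which proves (12). The same directions, with $\ell=0$, show that $f$ is regular near every point.

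Finally, let $L\supset\Lambda$ be separable. Regularity near a point persists at nearby points with the same constant. Together with (1), this shows that
$$\{(t,\ell)\in\mathbb R\times L^*:\ \ell\text{ destabilizes }f|_L\text{ at }x_t\}$$
is closed. The set $\{t:\operatorname{rad}(f|_L)(x_t)<1\}$ is the projection of the part of this set where $\|\ell\|<1$. Since $L^*$ is separable, this projection is analytic, and so it differs from $S$. ∎

## References

[1] J. M. Borwein and S. Fitzpatrick, *Weak\* sequential compactness and bornological limit derivatives*, J. Convex Anal. **2** (1995), 59–67.

[2] J. M. Borwein and W. B. Moors, *Separable determination of integrability and minimality of the Clarke subdifferential mapping*, Proc. Amer. Math. Soc. **128** (2000), 215–221.

[3] W. J. Davis, T. Figiel, W. B. Johnson and A. Pełczyński, *Factoring weakly compact operators*, J. Funct. Anal. **17** (1974), 311–327.

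[4] R. Deville, G. Godefroy and V. Zizler, *Smoothness and Renormings in Banach Spaces*, Longman, 1993.

[5] A. L. Dontchev, A. S. Lewis and R. T. Rockafellar, *The radius of metric regularity*, Trans. Amer. Math. Soc. **355** (2003), 493–517.

[6] M. Fabian and A. D. Ioffe, *Separable reductions and rich families in the theory of Fréchet subdifferentials*, J. Convex Anal. **23** (2016), 631–648.

[7] M. Fabian, A. D. Ioffe and J. Revalski, *Separable reduction of local metric regularity*, Proc. Amer. Math. Soc. **146** (2018), 5157–5167.

[8] M. Fabian, A. D. Ioffe and J. Revalski, *A general scheme for separably reducible properties*, arXiv:2205.01599.

[9] H. Gfrerer and A. Y. Kruger, *The radius of metric regularity revisited*, arXiv:2210.13790.

[10] J. Hagler and W. B. Johnson, *On Banach spaces whose dual balls are not weak\* sequentially compact*, Israel J. Math. **28** (1977), 325–330.

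[11] S. Heinrich and P. Mankiewicz, *Applications of ultrapowers to the uniform and Lipschitz classification of Banach spaces*, Studia Math. **73** (1982), 225–251.

[12] A. D. Ioffe, *Separable reduction of metric regularity properties*, Constructive Nonsmooth Analysis and Related Topics, Springer Optim. Appl., vol. 87, Springer, 2014, pp. 25–37.

[13] A. D. Ioffe, *Variational Analysis of Regular Mappings*, Springer, 2017.

[14] R. C. James, *Uniformly non-square Banach spaces*, Ann. of Math. (2) **80** (1964), 542–550.

[15] R. C. James, *Weak compactness and reflexivity*, Israel J. Math. **2** (1964), 101–119.

[16] W. B. Johnson, J. Lindenstrauss, D. Preiss and G. Schechtman, *Lipschitz quotients from metric trees and from Banach spaces containing $\ell_1$*, J. Funct. Anal. **194** (2002), 332–346.

[17] A. S. Kechris, *Classical Descriptive Set Theory*, Springer, 1995.

[18] H. P. Rosenthal, *A characterization of Banach spaces containing $\ell^1$*, Proc. Nat. Acad. Sci. U.S.A. **71** (1974), 2411–2413.

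[19] B. Sims and D. Yost, *Linear Hahn–Banach extension operators*, Proc. Edinburgh Math. Soc. (2) **32** (1989), 53–57.
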